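\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\xd}{\bm{x}_{\mathrm{d}}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tp}{^{\intercal}}

\begin{document}

\title{Excitation of Monomial Regressors by Sums of\\ Sinusoids: A Short Proof by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karg, K\"opf, Braun and Hohmann gave frequency conditions under which the time derivative of a vector of monomials, evaluated along finite sums of sinusoids, satisfies the Persistent Excitation (PE) condition. We give a short, self-contained proof of their theorem. A Lagrange polynomial recovers one Fourier coefficient from finitely many samples, and the triangle inequality turns this identity into the PE inequality. No limit, compactness argument or result from PE theory is needed. Under the same frequency conditions, the proof yields explicit degrees of PE for every positive window length.
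\end{abstract}

\begin{IEEEkeywords}
Adaptive Dynamic Programming, Lagrange Interpolation, Persistent Excitation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}
Parameter convergence in adaptive control and in Adaptive Dynamic Programming (ADP) is usually derived from Persistent Excitation (PE) of a regressor \cite{Narendra,Vamvoudakis}. For linear systems, this property is governed by the spectrum of the input \cite{Boyd83,Boyd86}. In ADP, the regressor is often built from monomials of the state. These create sums and differences of frequencies, which may coincide and cancel. Karg, K\"opf, Braun and Hohmann \cite[Theorem~1]{Karg} identified a set $\Omega$ of frequency vectors for which PE is nevertheless guaranteed (see also \cite{Koepf}).

Their proof has three stages. An analysis of the possible cancellations shows that every nontrivial linear combination of the regressor elements keeps a spectral line. Each such scalar signal is then PE by \cite[Sublemma~6.1]{Narendra}. Finally, \cite[Lemma~6.2]{Narendra} passes from the scalar signals to the vector. The uniformity in time and direction, which is the substance of PE, thus comes from the two cited results.

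The theorem can also be reached by a classical route. One writes the regressor as a constant matrix times a vector of sinusoids, proves that this vector is PE, checks that the matrix has full row rank and uses its least singular value. See the spectral criteria in \cite{Boyd83,Boyd86}, the use of this factorization in \cite[Appendix~B]{Karg} and, in discrete time, \cite[Proposition~II.1]{Oveissi}. Here, PE of the sinusoids needs its own argument, for instance a time average that converges uniformly in the initial time. Related rank conditions for autonomous systems are given in \cite{Padoan} and, for a time-averaged notion of excitation, in \cite{Semenov}.

The contribution of this note is a proof of \cite[Theorem~1]{Karg} in which one finite chain of inequalities, \eqref{eq:key} below, replaces these stages. Its constant depends on neither time nor direction, so no uniformity remains to be proved. It also covers every window length, with explicit degrees of PE. The hypotheses are those of \cite{Karg}, with one ambiguous index convention read as in the proof given there. Appendix~\ref{app:notation} shows that the other reading would make the theorem false.

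The idea of selecting one non-cancelling term in each element belongs to \cite{Karg}. Removing exponentials from equally spaced samples by a polynomial with prescribed zeros goes back to Prony \cite{Prony}. This device is central to Tur\'an's estimates for power sums \cite{Turan}, is used for Fourier-sparse signals in \cite{Chen}, and is familiar from discrete-time PE \cite[Section~3.4.2]{Landau}. Our step is to apply it to the \emph{antiderivative} of the projected regressor, whose samples are bounded by the PE integral itself.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:conditions} contains the frequency conditions, the theorem and its proof. The constants are evaluated for an example in Section~\ref{sec:example}.

\section{Problem Definition}\label{sec:problem}
\begin{definition}[cf. {\cite[Definition~1]{Karg}}]\label{def:pe}
Let $\bm{\sigma}:\mathbb{R}_{\geq0}\to\mathbb{R}^h$ be bounded and piecewise continuously differentiable. It is PE if there are $\alpha,\alpha_{\mathrm{I}},T>0$ with
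\begin{align}
\int_t^{t+T}\bm{\sigma}\bm{\sigma}\tp\dd\tau&\succeq\alpha\bm{I},\label{eq:pe1}\\
\frac1T\int_t^{t+T}|\bm{\sigma}\tp\bm{\iota}|\dd\tau&\geq\alpha_{\mathrm{I}}\label{eq:pe2}
\end{align}
for all $t\geq0$ and all unit vectors $\bm{\iota}\in\mathbb{R}^h$.
\end{definition}

We call $T$ the window length and $\alpha,\alpha_{\mathrm{I}}$ the degrees of PE. The two conditions are known to be equivalent, but we prove both.

In ADP, a value function is approximated by $\bm{\theta}\tp\bm{\phi}(\bm{x})$ with basis functions $\bm{\phi}:\mathbb{R}^n\to\mathbb{R}^h$. The regressor for the weights $\bm{\theta}$ is the time derivative of $\bm{\phi}(\bm{x}(t))$.

\begin{assumption}\label{asm:phi}
Each element $\phi_i$, $i\in\{1,\dots,h\}$, of $\bm{\phi}$ is a nonzero real multiple of a nonconstant monomial in $x_1,\dots,x_n$.
\end{assumption}

\begin{problem}\label{problem}
Under Assumption~\ref{asm:phi}, give conditions on a trajectory $\xd(t)$ under which $\bm{\sigma}(t)=\frac{\mathrm{d}}{\mathrm{d}t}\bm{\phi}(\xd(t))$ is PE.
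\end{problem}

\section{Sufficient Conditions for PE}\label{sec:conditions}
We first recall the solution of Problem~\ref{problem} proposed in \cite{Karg}, using one index for sine and cosine terms.

\begin{assumption}\label{asm:x}
For a frequency vector $\bm{\omega}\in\mathbb{R}^m$, $m\geq1$, and each $o\in\{1,\dots,n\}$,
\begin{equation}\label{eq:x}
x_{\mathrm{d},o}(t)=\sum_{l=1}^m\bigl(g_{l,o}\sin(\omega_lt)+\bar g_{l,o}\cos(\omega_lt)\bigr)
\end{equation}
with real coefficients that are not all zero.
\end{assumption}

\begin{lemma}\label{lem:expansion}
Under Assumptions~\ref{asm:phi} and~\ref{asm:x}, there are finite expansions
\begin{equation}\label{eq:expansion}
\phi_i(\xd(t))=e_i+\sum_{r=1}^{R_i}a_{r,i}\,\psi_{r,i}(w_{r,i}t),
\end{equation}
where $e_i\in\mathbb{R}$, $a_{r,i}\in\mathbb{R}\setminus\{0\}$, $\psi_{r,i}\in\{\sin,\cos\}$, and each $w_{r,i}$ is a real linear form in $\bm{\omega}$.
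\end{lemma}
\begin{proof}
See Appendix~\ref{app:expansion}.
\end{proof}

Fix any such expansions. The summand with index $(r,i)$ is a \emph{term} of the element $\phi_i$, with \emph{coefficient} $a_{r,i}$, \emph{type} $\psi_{r,i}$ and \emph{frequency} $w_{r,i}$. At a given $\bm{\omega}$, two terms with different indices \emph{collide} if they have the same type and their frequencies agree up to sign.

\begin{definition}[Frequency Conditions {\cite[Definitions~2--4]{Karg}}]\label{def:omega}
Let $\Omega^{(1)}$ be the set of $\bm{\omega}$ at which no two terms of the same element collide. Let $\Omega^{(2)}$ be the set of $\bm{\omega}$ at which one term can be selected from each element so that
\begin{enumerate}
\item[I.] all selected frequencies are nonzero,
\item[II.] no two selected terms collide,
\item[III.] no selected term collides with an unselected term of another element.
\end{enumerate}
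Set $\Omega=\Omega^{(1)}\cap\Omega^{(2)}$.
\end{definition}

Appendix~\ref{app:notation} matches this wording with the formulas of \cite{Karg}. The first assertion below is \cite[Theorem~1]{Karg}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:phi} and~\ref{asm:x}, $\bm{\sigma}=\frac{\mathrm{d}}{\mathrm{d}t}\bm{\phi}(\xd)$ is PE for every $\bm{\omega}\in\Omega$. Moreover, for every such $\bm{\omega}$ and every $T>0$, \eqref{eq:pe1} and \eqref{eq:pe2} hold with $\alpha=\kappa^2/T$ and $\alpha_{\mathrm{I}}=\kappa/T$, where $\kappa>0$ is given by \eqref{eq:kappa}.
\end{theorem}

\begin{proof}
By \eqref{eq:expansion}, $\bm{\sigma}$ is smooth and bounded. Let $\gamma_i\neq0$ and $\zeta_i\neq0$ be the coefficient and the frequency of the term selected from $\phi_i$. Since $\bm{\omega}\in\Omega$, this term collides with no other term of any element.

Let $\Lambda$ be the set consisting of $0$ and all numbers $\pm w_{r,i}$, and put $q=|\Lambda|-1$. Choose $s\in(0,T/q]$ with $s\max\Lambda<\pi$, so that the points $z_\lambda=\ee^{\jj\lambda s}$, $\lambda\in\Lambda$, are distinct ($\jj^2=-1$). The Lagrange polynomial
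\begin{equation}\label{eq:lagrange}
p_i(z)=\prod_{\lambda\in\Lambda\setminus\{\zeta_i\}}\frac{z-z_\lambda}{z_{\zeta_i}-z_\lambda}=\sum_{k=0}^qp_{i,k}z^k
\end{equation}
equals $1$ at $z_{\zeta_i}$ and $0$ at the other points. Put $B_i=\sum_k|p_{i,k}|$.

For $t\geq0$ and a unit vector $\bm{\iota}$, let $J=\int_t^{t+T}|\bm{\sigma}\tp\bm{\iota}|\dd\tau$. Insert Euler's formula into \eqref{eq:expansion} and collect exponentials to write
\begin{equation*}
F(\tau):=\bm{\iota}\tp\bigl(\bm{\phi}(\xd(\tau))-\bm{\phi}(\xd(t))\bigr)=\sum_{\lambda\in\Lambda}F_\lambda\ee^{\jj\lambda\tau}.
\end{equation*}
As $F(t)=0$ and $F'=\bm{\sigma}\tp\bm{\iota}$, we have $|F|\leq J$ on $[t,t+T]$. Only terms of frequency $\pm\zeta_i$ contribute to $F_{\zeta_i}$, the cosines to its real part and the sines to its imaginary part. The term selected from $\phi_i$ is the only contributor of its type, so one of these two parts equals $\pm\gamma_i\iota_i/2$. Hence
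\begin{equation}\label{eq:key}
\begin{aligned}
\frac{|\gamma_i\iota_i|}{2}\leq|F_{\zeta_i}|
&=\Bigl|\sum_{\lambda\in\Lambda}F_\lambda\ee^{\jj\lambda t}p_i(z_\lambda)\Bigr|\\
&=\Bigl|\sum_{k=0}^qp_{i,k}F(t+ks)\Bigr|\leq B_iJ.
\end{aligned}
\end{equation}
Divide by $|\gamma_i|$, square and sum over $i$. Since $\sum_i\iota_i^2=1$,
\begin{equation}\label{eq:kappa}
J\geq\kappa:=\frac12\Bigl(\sum_{i=1}^h\frac{B_i^2}{\gamma_i^2}\Bigr)^{-1/2}.
\end{equation}
The number $\kappa$ depends on neither $t$ nor $\bm{\iota}$, which proves \eqref{eq:pe2}. The Cauchy--Schwarz inequality gives $\int_t^{t+T}(\bm{\sigma}\tp\bm{\iota})^2\dd\tau\geq J^2/T\geq\kappa^2/T$, which is \eqref{eq:pe1}.
\end{proof}

\begin{remark}
The polynomials need not be expanded to bound $\kappa$ from below. The sum of the absolute values of the coefficients is submultiplicative, and it equals $2/|z_{\zeta_i}-z_\lambda|$ for a factor in \eqref{eq:lagrange}. Thus
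\begin{equation*}
B_i\leq\prod_{\lambda\in\Lambda\setminus\{\zeta_i\}}\Bigl|\sin\frac{(\zeta_i-\lambda)s}{2}\Bigr|^{-1}.
\end{equation*}
\end{remark}

\begin{remark}
In the differential games of \cite{Karg}, each player has a basis function vector and a corresponding set $\Omega$. If $\bm{\omega}$ lies in all of these sets, Theorem~\ref{thm:main} applies to all players with any common window length.
\end{remark}

\section{Numerical Example}\label{sec:example}
The first reference trajectory in \cite[Section~V]{Karg} is
\begin{equation*}
\xd(t)=\tfrac14\begin{bmatrix}\sin t+\sin2t&\sin3t\end{bmatrix}\tp,
\end{equation*}
used with $\bm{\phi}(\bm{x})=\begin{bmatrix}x_1^2&x_1x_2&x_2^2\end{bmatrix}\tp$. At these frequencies, \eqref{eq:expansion} reads
\begin{align*}
32\,\phi_1(\xd)&=2+2\cos t-\cos2t-2\cos3t-\cos4t,\\
32\,\phi_2(\xd)&=\cos t+\cos2t-\cos4t-\cos5t,\\
32\,\phi_3(\xd)&=1-\cos6t.
\end{align*}
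Selecting $(\zeta_1,\zeta_2,\zeta_3)=(3,5,6)$ shows that $\bm{\omega}\in\Omega$, with $\gamma_1=-1/16$ and $\gamma_2=\gamma_3=-1/32$. Here $\Lambda=\{-6,\dots,6\}$ and $q=12$.

For $T=24\pi/13$ and $s=2\pi/13$, the points $z_\lambda$ are the thirteenth roots of unity. Therefore $p_i(z)=\frac1{13}\sum_{k=0}^{12}(z/z_{\zeta_i})^k$ and $B_i=1$. By \eqref{eq:kappa}, along $\xd$,
\begin{equation*}
\int_t^{t+24\pi/13}|\bm{\sigma}\tp\bm{\iota}|\dd\tau\geq\frac{1}{2\sqrt{16^2+32^2+32^2}}=\frac1{96}
\end{equation*}
for all $t\geq0$ and all unit vectors $\bm{\iota}$.

\section{Conclusion}
The frequency conditions of \cite{Karg} give each monomial a term that collides with no other. Lagrange interpolation bounds the contribution of this term by the PE integral over any window. This proves the excitation theorem of \cite{Karg} without auxiliary PE results and, under the same hypotheses, gives explicit degrees of PE for every window length.

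\appendices

\section{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}
\begin{proof}
Consider the finite real linear combinations of functions $\sin(wt)$ and $\cos(wt)$, where $w$ ranges over the real linear forms in $\bm{\omega}$. This class contains each $x_{\mathrm{d},o}$ and, by the product-to-sum identities, is closed under multiplication. Hence it contains $\phi_i(\xd)$. Discard summands with coefficient zero and collect those whose form $w$ is identically zero in $e_i$.
\end{proof}

\section{Relation to the Notation of \cite{Karg}}\label{app:notation}
The set $\Omega^{(1)}$ is \cite[(16)]{Karg}. A selection of terms is a column of the frequency matrix $\bm{P}$ together with the corresponding column of the type matrix $\bm{T}$ in \cite[Definition~3]{Karg}. Conditions I and II carry the same labels in \cite[(19)]{Karg}, and III combines $\mathrm{III}_{\mathrm{a}}$ (sines) and $\mathrm{III}_{\mathrm{b}}$ (cosines).

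In \cite[(23)]{Karg}, the set $\Omega^{(1)}\cap\Omega^{(2)}$ is also described by finitely many conditions $\bm{C}_z\bm{\omega}\neq\bm{0}$. This form arises because its complement is built from homogeneous linear equations by finitely many conjunctions and disjunctions, and so is a union of kernels by the distributive law. The set is unchanged, and our proof does not use this description.

Finally, the index sets in \cite[(20)]{Karg} exempt the selected term of the other element from III through conditions such as $\mathrm{w}_{\bar l,\bar h_2}\neq P_{\bar h_2,n_{\mathrm{P}}}$. We read this as ``the term is not the selected one''. So does the proof in \cite{Karg}, which applies III to all unselected terms, gathered in the remainders $\varepsilon_{\bar h}$ of \cite[(26)]{Karg}.

Reading it as a comparison of frequencies alone, regardless of type, would make the theorem false. Take $\bm{\phi}(\bm{x})=\begin{bmatrix}x_1&x_2\end{bmatrix}\tp$ and $x_{\mathrm{d},1}=x_{\mathrm{d},2}=\sin(\omega_1t)+\cos(\omega_1t)$, and select the sine in $\phi_1$ and the cosine in $\phi_2$. Then $\Omega^{(1)}=\mathbb{R}$, and II holds because the types differ. Condition III would be void because all frequencies are equal. Every $\omega_1\neq0$ would be admitted, although $\sigma_1-\sigma_2\equiv0$ rules out PE.

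\end{document}
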